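# How Many Hard Negatives Does a Consistent Loss Need? Markov Chains and Dual Sparsity in Extreme Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-sparse methods for Extreme Classification use losses whose gradients involve few of the $K$ labels. We ask how few are compatible with Fisher consistency for precision at $r$, for deterministic convex losses of $K$ scores whose risks attain their minima. If instances have at most $t$ positive labels and $K\ge4t^2$, the answer is exactly $t$ negatives, provided the scores may be decoded freely.

The construction comes from a classification. Consider the monotone, shift-invariant convex losses whose minimum risk equals the Bayes risk. Each is determined, on a polyhedron containing a minimizer of every risk, by a Markov chain on the labels and an offset. Every irreducible chain with uniform stationary law occurs.

Within this class, predicting the $r$ highest scores has a sharp threshold. When the Bayes prediction is unique, a multiclass loss needs one negative for $r=1$, two for $r=2$, and $\Theta(K)$ for $3\le r\le(K-1)/480$. Outside the class, $O(r\log(rt/\eta))$ negatives per positive suffice whenever the $r$-th and $(r+1)$-th largest label probabilities differ by at least $\eta$.

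## 1. Introduction

Classifiers with very many labels are often trained against a few confusing negatives per instance. PD-Sparse (Yen et al., 2016) builds an optimization method on this idea. It uses the separation ranking loss (Crammer & Singer, 2003), whose gradient involves one positive and one negative label. It reports fewer than 21 active dual variables per instance on average, with up to 320,338 labels.

This sparsity has a statistical cost. In the multiclass case the loss is inconsistent unless one label has conditional probability at least $1/2$ (Liu, 2007). The top-$k$ hinge losses of Lapin et al. (2015) are also inconsistent (Yang & Koyejo, 2020). The calibration theorem of Reddi et al. (2019) covers losses restricted to a few hardest negatives only under a condition on the tail of the label distribution.

Consistent piecewise-linear losses are known for multiclass error (Lee et al., 2004; Fathony et al., 2016; Duchi et al., 2018; Nowak-Vila et al., 2022) and for top-$k$ error (Finocchiaro et al., 2022). Consistent multilabel reductions are known as well (Menon et al., 2019). Their gradients can involve all $K$ labels. Local scoring rules (Dawid et al., 2012) involve only a fixed neighborhood of the observed label, but need conditions on the support of the distribution.

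In this paper we study the trade-off itself, over all losses of a given kind. The main tool is a correspondence between hinge-type losses and Markov chains on the labels. The affine pieces of the loss are built from hitting probabilities, and the hard negatives are the leaves of a tree in the transition graph. The table lists the resulting numbers of negatives. Its terms are defined in Section 2.

| Losses | Decoder | Distributions | Negatives |
|---|---|---|---|
| convex, $K\ge 4t^2$ | any | at most $t$ positives | exactly $t$ |
| exact ranking, $r=1$ | sorting | multiclass | exactly $1$ |
| exact ranking, $r=2$, $K\ge4$ | sorting | multiclass, positive gap | exactly $2$ |
| exact ranking, $r=2$, $K\ge4$ | sorting | multiclass | $\Theta(K)$ |
| exact ranking, $3\le r\le\frac{K-1}{480}$ | sorting | multiclass, positive gap | $\Theta(K)$ |
| ranking | sorting | at most $t$ positives, gap $\ge\eta$ | $O(tr\log(rt/\eta))$ suffice |

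The closest earlier work is the embedding framework of Finocchiaro et al. (2019; 2022) and the study of max-margin losses by Nowak-Vila et al. (2022). They construct or test losses by comparing Bayes risks. We start from equality of Bayes risks and derive the structure that it forces. One lower bound extends a perturbation argument of Ramaswamy & Agarwal (2016). Another follows the dichotomy between many leaves and long two-way paths of Daligault & Thomassé (2009).

## 2. Problem Formulation

Fix $1\le r<K$ and $1\le t\le K$. An instance has a nonempty set $Y\subseteq[K]$ of at most $t$ positive labels. The case $t=1$ is multiclass classification. A prediction is a set of $r$ labels, possibly random, and we identify it with its vector of inclusion probabilities in
$$Q=\Big\{q\in[0,1]^K:\ \sum_k q_k=r\Big\}.$$
Write $v(S)=\sum_{k\in S}v_k$. Maximizing precision at $r$ is the same as minimizing
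$$\ell(q,Y)=\min(r,|Y|)-q(Y).$$

We condition on the features, so $Y$ has a distribution $P$ with marginals $p_k=P(k\in Y)$. A prediction is optimal if it maximizes $\langle p,q\rangle$ over $Q$. The *gap* of $P$ is the $r$-th largest marginal minus the $(r+1)$-th largest.

**Active Negatives** A *loss* is a family of convex functions $L_Y:\mathbb R^K\to\mathbb R$ of the score vector $z$. We write $L_y$ for $L_{\{y\}}$. At a point where $L_Y$ is differentiable, a label $k\notin Y$ is an *active negative* if $\partial L_Y/\partial z_k\ne0$. Let $s_L(Y)$ be the largest number of active negatives at any such point. For a piecewise-linear loss, this bounds the number of negatives that one Frank-Wolfe step needs to add to the active set. The separation ranking loss has $s_L(Y)\le1$.

**Consistency** A *decoder* maps $\mathbb R^K$ to $Q$. A loss is *consistent* with a decoder on a class of distributions if, for each $P$ in the class, the risk $\mathbb E_P L_Y(z)$ attains its minimum and every minimizer decodes to an optimal prediction. When no class is named we mean all $P$. *Sorting* predicts $r$ labels of highest score, and must succeed however ties are broken.

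**Exact Ranking Losses** We call $L$ a *ranking loss* if each $L_Y$ is

- nonincreasing in the positive scores,
- nondecreasing in the negative scores, and
- unchanged when a constant is added to all scores.

The separation ranking loss and the softmax loss are examples. We call $L$ *exact* if
$$\min_z \mathbb E_P L_Y(z)=\min_{q\in Q}\mathbb E_P\,\ell(q,Y)\qquad\text{for all }P, \tag{1}$$
with the left minimum attained. The binary hinge loss has this property after scaling. For piecewise-linear losses, (1) is equivalent to embedding the target loss (Finocchiaro et al., 2019).

## 3. Losses from Markov Chains

### 3.1. Construction

A *chain* is an irreducible Markov chain on $[K]$ with jump rates $g_{jk}\ge0$, $j\ne k$, and uniform stationary law. Thus $\sum_k g_{jk}=\sum_k g_{kj}$ for every $j$. Its Laplacian is
$$(G\varphi)_j=\sum_k g_{jk}(\varphi_j-\varphi_k).$$
The kernels of $G$ and $G^T$ both consist of the constant vectors. Given an *offset* $c\in\mathbb R^K$ with $\sum_kc_k=r$, put
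$$a(z)=c+G^Tz,\qquad U=\{z: a(z)\in Q\}.$$
The map $a$ sends $U$ onto $Q$, and two vectors have the same image exactly when they differ by a constant.

For disjoint sets $A,B$, let $\varphi_{A,B}(j)$ be the probability that the chain started at $j$ hits $A$ before $B$. It is zero if $A$ is empty. Define
$$L^{G,c}_Y(z)=\max_{A\subseteq Y,\ B\subseteq[K]\setminus Y}\Big\{\min(r,|Y|)-\langle\varphi_{A,B},a(z)\rangle-\langle\mathbf 1-\varphi_{A,B},\mathbf 1_Y\rangle\Big\}. \tag{2}$$

Say that $B$ is *exposed* to $y\notin B$ if every $k\in B$ has a directed path to $y$ that meets $B$ only at $k$. Let $\operatorname{leaf}(G)$ be the largest size of an exposed set. Equivalently, it is the largest number of leaves of a tree in the transition graph directed toward its root. It equals $1$ for the directed cycle, $2$ for the two-way cycle ($K\ge3$), and $K-1$ for the complete graph.

**Theorem 1 (Chains give losses).** *For every chain and offset, $L=L^{G,c}$ is an exact ranking loss with the following properties.*

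1. *There is a decoder $q(\cdot)$ with $\ell(q(z),Y)\le L_Y(z)$ for all $z,Y$. On $U$ we have $L_Y(z)=\ell(a(z),Y)$.*
2. *$s_L(Y)\le|Y|\operatorname{leaf}(G)$.*
3. *$L_Y(z)=0$ once every positive score exceeds every negative score by a sufficiently large margin, depending only on $(G,c)$.*

By (1) and part 1, the excess target risk of $q(z)$ is at most the excess surrogate risk of $z$, with constant one. By part 3, every finite sample that a linear model ranks strictly correctly has zero loss after rescaling the model.

### 3.2. Converse

**Theorem 2 (Losses give chains).** *Let $L$ be an exact ranking loss. There is a unique pair of a chain $G$ and an offset $c$ such that $L=L^{G,c}$ on the associated polyhedron $U$. Moreover:*

1. *$s_L(\{y\})$ is at least the in-degree of $y$ in the transition graph.*
2. *If $\operatorname{leaf}(G)\ge r$, then $s_L(\{y\})\ge\operatorname{leaf}(G)$ for some $y$.*

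The polyhedron $U$ contains a minimizer of every risk. A loss may differ from (2) outside $U$, but part 2 applies whatever values it takes there. By uniqueness, an exact ranking loss that treats all labels symmetrically has the complete graph as its chain, and so has $K-1$ active negatives.

### 3.3. Arbitrary Decoders

The directed cycle is optimal among all convex losses, including those that are neither exact nor monotone.

**Theorem 3 (One negative per positive).** *For every $r$ and $t$, the loss of the directed cycle is consistent with the decoder of Theorem 1 and has $s_L(Y)\le|Y|$. Conversely, if $K\ge4t^2$, every loss that is consistent with some decoder has $s_L(Y)\ge t$ for some $Y$ with $|Y|\le t$.*

Thus, for $t\ge2$ and $K\ge4t^2$, no choice of margins or decoder repairs a loss based on a single violating pair.

### 3.4. Sorting

Deployed systems usually return the highest scores. In the constructions below, the offset is $c=(r/K)\mathbf 1$ and the cycles have unit rates.

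**Theorem 4 (Threshold for sorting).**

1. *For $r=1$, the directed-cycle loss is consistent with sorting.*
2. *Let $r=2$ and $K\ge4$. The two-way-cycle loss, which has $s_L(Y)\le2|Y|$, is consistent with sorting on distributions of positive gap. Every exact ranking loss with this property has $\max_y s_L(\{y\})\ge2$. If it is consistent with sorting on all distributions, then $\max_y s_L(\{y\})\ge(K-2)/2$.*
3. *Let $3\le r\le(K-1)/480$. Every exact ranking loss that is consistent with sorting on distributions of positive gap has*
$$\max_y s_L(\{y\})\ge\frac{K-1}{480}.$$
4. *For every $r$, the complete-graph loss, with $G=I-\mathbf 1\mathbf 1^T/K$, is consistent with sorting.*

The lower bounds use only multiclass distributions. By part 4, the linear ones have the right order.

### 3.5. Truncation

There is a chain compatible with sorting whose gradients are dense but decay geometrically. Truncating them gives up exactness and removes the dependence on $K$.

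**Theorem 5 (Logarithmically many negatives).** *Let $0<\eta\le1$, and let $s>2r\ln\big(16t(r+t)/\eta\big)$ be an integer. There is a piecewise-linear ranking loss with $s_L(Y)\le s|Y|$ that is consistent with sorting on all distributions of gap at least $\eta$.*

Losses that select negatives by score alone are symmetric in the labels. For fixed $r$ and large $K$, they need exponentially more negatives.

**Proposition 6 (Symmetric losses).** *Let $L$ be invariant under relabeling, with $s_L(\{y\})\le s$ and $r\le s\le K/2-1$. No decoder makes $L$ consistent on the multiclass distributions of gap at least $1/(2s+2)$.*

The proofs are in Appendices A–D.

## 4. Practical Issues

### 4.1. Label Search on the Cycle

For the directed cycle $1\to2\to\dots\to K\to1$, we have $a_k(z)=r/K+z_k-z_{k-1}$, and each $\varphi_{A,B}$ is binary. Formula (2) becomes
$$L_Y(z)=\Big(\max\sum_m\Big[z_{k_m}-z_{y_m}+\big|Y\cap(k_m,y_m]\big|-\tfrac rK\big|(k_m,y_m]\big|\Big]-(|Y|-r)_+\Big)_+ .$$
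The maximum is over families of disjoint cyclic arcs $[k_m,y_m]$ with $k_m\notin Y$ and $y_m\in Y$. So the single violating pair of the separation ranking loss becomes a family of disjoint pairs.

Equivalently, we maximize over binary cyclic sequences $\varphi$ that rise only just after a negative label and fall only just after a positive one. A two-state dynamic program does this in $O(K)$ time given the scores. This is the search step required by a block-coordinate Frank-Wolfe method.

### 4.2. Decoding on the Cycle

For a threshold $\theta$, set $S_0=0$, and let $S_k$ be $z_k+rk/K-\theta$ clipped to $[S_{k-1},S_{k-1}+1]$. As $\theta$ increases, $S_K$ moves continuously and monotonically from $K$ to $0$. Choose $\theta$ with $S_K=r$.

Then $q_k=S_k-S_{k-1}$ and $u_k=\theta+S_k-rk/K$ satisfy condition (3) below, so $q=q(z)$. One may sample a set with these marginals. One may also take the $r$ largest entries of $q$, which is optimal whenever $q$ is.

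### 4.3. Scope

The results concern deterministic losses and unrestricted scores. They do not bound the approximation error of a sparse linear model on noisy data, and we report no experiments. Sampled negatives and randomly perturbed scores (Papandreou & Yuille, 2011) give sparse stochastic gradients of a dense expected loss, so they do not conflict with the lower bounds.

We do not give a fast search procedure for the loss of Theorem 5. Whether Theorem 4(3) extends to inexact ranking losses remains open.

## 5. Appendix A: The Correspondence

For $\varphi=\varphi_{A,B}$, the vector $G\varphi$ is nonnegative on $A$, nonpositive on $B$, zero elsewhere, and sums to zero. The corresponding piece of (2) has gradient $-G\varphi$. For $k\in B$ we have $(G\varphi)_k=-\sum_jg_{kj}\varphi_j$. This is nonzero exactly when $k$ has a path to $A$ that meets $B$ only at $k$.

### 5.1. Proof for Theorem 1

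The signs just listed show that (2) is a ranking loss. The active negatives of a piece form a union of at most $|A|$ exposed sets, which proves part 2.

If $A$ or $B$ is empty, the piece is the constant $\min(r,|Y|)-|Y|$ or $\min(r,|Y|)-r$. Both constants occur, and the larger is zero. For every other piece $G\varphi\neq0$, so its value tends to $-\infty$ uniformly as the margin grows. This proves part 3.

**The decoder.** We claim that for each $z$ there is $u\in U$ such that, with $q=a(u)$,
$$z_k\le u_k\ \text{ if }q_k<1,\qquad z_k\ge u_k\ \text{ if }q_k>0. \tag{3}$$
Let $u(\cdot)$ be an affine right inverse of $a$ on $Q$. By Kakutani's fixed point theorem, some $q\in Q$ maximizes $\langle\cdot,z-u(q)\rangle$ over $Q$. Hence there is a threshold $\theta$ with $z_k-u_k(q)\le\theta$ when $q_k<1$, and $z_k-u_k(q)\ge\theta$ when $q_k>0$. Take $u=u(q)+\theta\mathbf 1$.

The vector $q$ is unique. Two solutions satisfy $\langle q-q',z-u\rangle\ge0$ and $\langle q'-q,z-u'\rangle\ge0$. With $w=u-u'$, adding these gives
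$$0\ge\langle G^Tw,w\rangle=\tfrac12\sum_{j,k}g_{jk}(w_j-w_k)^2,$$
so $w$ is constant. Define $q(z)=q$. On $U$ we have $q(z)=a(z)$.

**Lower bound on the loss.** Take
$$A=\{k\in Y:q_k<1\},\qquad B=\{k\notin Y:q_k>0\},\qquad\varphi=\varphi_{A,B}.$$
By (3),
$$\langle\varphi,a(z)\rangle=\langle\varphi,q\rangle+\langle G\varphi,z-u\rangle\le\langle\varphi,q\rangle .$$
Outside $A\cup B$ we have $q_k=\mathbf 1_Y(k)$. Therefore, for every $k$,
$$\varphi_kq_k+(1-\varphi_k)\mathbf 1_Y(k)=\min\{q_k,\mathbf 1_Y(k)\}.$$
These minima sum to $q(Y)$, so the piece is at least $\ell(q,Y)$.

**Upper bound on $U$.** For any $\varphi\in[0,1]^K$, the left side of the last display is at least its right side. So for $z\in U$ every piece is at most $\ell(a(z),Y)$. This proves part 1. Since $a(U)=Q$, it also proves (1). ∎

### 5.2. Proof for Theorem 2

By homogeneity, (1) holds for every nonnegative measure on label sets. Put $\hat a_y(z)=1-L_y(z)$. Let $F$ be the set of minimizers of $\sum_yL_y$, whose minimum is $K-r$.

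On the convex set $F$, a sum of convex functions is constant, so each summand is affine. By (1), $L_y\ge0$ and $\sum_{k\ne y}L_k\ge K-1-r$. Hence $\hat a(F)\subseteq Q$.

For an $r$-set $T$, the function $\sum_yL_y+\sum_{y\in T}L_y$ also has minimum $K-r$. Its minimizers lie in $F$ and satisfy $\hat a=\mathbf 1_T$. Thus $\hat a(F)=Q$.

Now $Q$ has dimension $K-1$, while $F$ and $\hat a$ are invariant under constant shifts. So $F$ has dimension $K$. On $F$ we can write $\hat a(z)=c+G^Tz$, where $G$ has rank $K-1$ and zero row and column sums, and $\sum_kc_k=r$.

Monotonicity makes the off-diagonal entries of $G$ nonpositive. Since inflow equals outflow, each weak component of the transition graph is strongly connected. The indicator of each component lies in the kernel of $G$, so there is only one. Hence $G$ is a chain and $F=U$. Any pair as in the theorem has a full-dimensional $U\subseteq F$ on which $a=\hat a$, which gives uniqueness.

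For a general $Y$, let $h=L_Y+\sum_{k\notin Y}L_k$. The corresponding target risk is the constant
$$m=\min(r,|Y|)+K-|Y|-r,$$
so $h\ge m$. Apply (1) to $h+\sum_yL_y+\sum_{y\in T}L_y$. It shows that $h=m$ at the points with $a(z)=\mathbf 1_T$. By convexity $h=m$ on $U$. That is, $L_Y=\ell(a(\cdot),Y)=L_Y^{G,c}$ on $U$.

**Part 1.** On $U$ we have $L_y(z)=1-c_y+\sum_jg_{jy}(z_j-z_y)$.

**Part 2.** Let $B$ be exposed to $y$ with $|B|\ge r$, and put $S=B\cup\{y\}$. Choose $u^0$ with $a(u^0)=\frac r{|S|}\mathbf 1_S$.

For $z_S$ near $u^0_S$, let $u$ solve $u_S=z_S$ and $a_k(u)=0$ for $k\notin S$. By irreducibility this Dirichlet problem has a unique solution, continuous in $z_S$. Since $0<r/|S|<1$, we have $u\in U$.

Consider the open set of such $z$ with $z_k<u_k$ for all $k\notin S$. Monotonicity gives $L_j(z)\le L_j(u)$ for $j\in S$. But $\sum_{j\in S}L_j(u)=|S|-r$ is already the minimum allowed by (1), so these are all equalities. With $\varphi=\varphi_{\{y\},B}$,
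$$L_y(z)=1-a_y(u)=1-\langle\varphi,a(u)\rangle=1-\langle\varphi,a(z)\rangle .$$
The last step uses that $G\varphi$ vanishes outside $S$. The gradient on this open set is $-G\varphi$, which is nonzero at every label of $B$. ∎

## 6. Appendix B: Proof for Theorem 3

We use two standard facts here and below.

**(F1)** The subdifferential of a finite convex function at $z$ is the convex hull of the limits of its gradients at points tending to $z$ (Rockafellar, 1970, Theorem 25.6). For $L_Y$, each such limit has at most $s_L(Y)$ nonzero entries outside $Y$.

**(F2)** A loopless digraph with out-degrees at most one is 3-colorable. It therefore has an independent set containing at least a third of its vertices.

The upper bound follows from Theorem 1. For the lower bound, suppose that $s_L(Y)\le t-1$ for all $Y$.

Let $P$ be uniform on the nonempty sets of size at most $t$. All its marginals equal some $m>0$. Let $z$ minimize its risk. By (F1), there are finitely many limiting gradients $\gamma_n$ of $L_{Y_n}$ at $z$, and weights $w_n>0$, such that
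$$\sum_nw_n\gamma_n=0,\qquad\sum_{n:Y_n=Y}w_n=P(Y).$$

**The gradients are nearly additive.** Suppose $\sum_n\delta_n\gamma_n=0$. For small $\epsilon$, the weights $w_n\pm\epsilon\delta_n$ define two measures whose risks are both minimized at $z$. Put $v=\sum_n\delta_n\mathbf 1_{Y_n}$. The decoded prediction must maximize both $\langle m\mathbf 1+\epsilon v,\cdot\rangle$ and $\langle m\mathbf 1-\epsilon v,\cdot\rangle$ over $Q$. So $v$ is a constant vector.

It follows that $\gamma_n\mapsto\mathbf 1_{Y_n}$ defines a linear map from the span of the $\gamma_n$ onto $\mathbb R^K/\mathbb R\mathbf 1$. The span has dimension at least $K-1$, and the kernel has dimension at most one.

For each label $y$, choose one $\gamma_n$ with $Y_n=\{y\}$ and call it $\gamma^y$. Every difference $\gamma_n-\sum_{y\in Y_n}\gamma^y$ lies in the kernel. The nonzero differences therefore share a support $E$, and
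$$|E|\le t+(t+1)(t-1)=t^2+t-1.$$
Take $E=\emptyset$ if all differences vanish. For $k\notin E$,
$$\gamma_n(k)=\sum_{y\in Y_n}\gamma^y(k),\qquad 0=\sum_nw_n\gamma_n(k)=m\sum_y\gamma^y(k). \tag{4}$$

**A set with $t$ active negatives.** Say that $y$ *covers* $k$ if $y\ne k$ and $\gamma^y(k)\ne0$. At most one coordinate vanishes on all the $\gamma_n$. By (4), every other coordinate outside $E$ is nonzero in at least two of the $\gamma^y$, and so is covered. There are at least $K-t^2-t\ge3t^2-t$ such coordinates.

Each label covers at most $t-1$ coordinates. For $t=1$ this is already a contradiction. For $t\ge2$, a minimal family covering these coordinates has at least $3t$ members. Each member $y$ covers a coordinate $k(y)\notin E$ that no other member covers.

By (F2), there is a set $Y$ of $t$ members with $k(y)\notin Y$ for all $y\in Y$. By (4), any $\gamma_n$ with $Y_n=Y$ is nonzero at the $t$ distinct negatives $k(y)$. This is a contradiction. ∎

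## 7. Appendix C: Proof for Theorem 4

For $i\ne j$ write $\varphi_{ij}=\varphi_{\{i\},\{j\}}$. Then $G\varphi_{ij}=\kappa_{ij}(e_i-e_j)$ with $\kappa_{ij}>0$, so
$$\kappa_{ij}(u_i-u_j)=\langle\varphi_{ij},a(u)-c\rangle . \tag{5}$$

### 7.1. Constructions

Let $z$ minimize a risk, and take $u,q$ from (3). By Theorem 1, $q$ is optimal.

**Part 1.** Any label $i$ maximizing $u$ has $q_i=1/K+(G^Tu)_i>0$. So if $q_j=0$, then $z_j\le u_j<u_i\le z_i$. Sorting therefore selects a label in the support of $q$, and every such label is optimal.

**Part 2.** A positive gap forces $q=\mathbf 1_T$ for the optimal set $T$. Write $T=\{i,k\}$ and let $j\notin T$. The reflection of the cycle that exchanges $i$ and $j$ sends $\varphi_{ij}$ to $\mathbf 1-\varphi_{ij}$. Hence $\langle\varphi_{ij},c\rangle=1$, and the right side of (5) equals $\varphi_{ij}(k)>0$. Thus $z_i\ge u_i>u_j\ge z_j$.

**Part 4.** Here $u-q$ is constant, so (3) shows that $q_i>q_j$ implies $z_i>z_j$. Sorting selects every label with $q_k=1$ and none with $q_k=0$. The selected set is a vertex of the smallest face of $Q$ containing $q$, and is therefore optimal.

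### 7.2. A Necessary Condition, and the Case $r=2$

Let $L$ be an exact ranking loss that is consistent with sorting on multiclass distributions of positive gap. Take $(G,c)$ from Theorem 2.

A point with $a(u)=\mathbf 1_T$ minimizes the risk for $p\propto\mathbf 1+\mathbf 1_T$. So its scores on $T$ strictly exceed all its other scores. Apply (5) to $T=R\cup\{i\}$ and to $T=R'\cup\{j\}$, and subtract. This gives
$$\varphi_{ij}(R')-\varphi_{ij}(R)<1\qquad\text{for all }(r-1)\text{-sets }R,R'\subseteq[K]\setminus\{i,j\}. \tag{6}$$

Let $r=2$ and $s=\max_ys_L(\{y\})$. If $s\le1$, then all in-degrees equal one, so the chain is a directed cycle. For nonadjacent $i,j$, the function $\varphi_{ij}$ takes both values $0$ and $1$ outside $\{i,j\}$. This contradicts (6), so $s\ge2$.

Now assume consistency on all multiclass distributions. Fix $i$ and consider the simplex $\{q\in Q:q_i=1\}$. If $q$ has support $S\cup\{i\}$ with $i\notin S$, then $u(q)$ minimizes the risk for $p\propto2e_i+\mathbf 1_S$. So $i$ is among its two highest scores, and the highest score outside $i$ is attained in $S$.

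Apply the Knaster–Kuratowski–Mazurkiewicz lemma to the closed sets $\{q:u_k(q)=\max_{j\ne i}u_j(q)\}$, $k\ne i$. It gives a point of the simplex at which all scores outside $i$ are equal. There, up to a constant, $u=\beta e_i$ with $\beta\ge0$.

For $k\ne i$ we get $0\le q_k=c_k-\beta g_{ik}$. Since $i$ is arbitrary, $c\ge0$. Also
$$1=q_i=c_i+\beta\sum_kg_{ik}\le c_i+\sum_{k:\,g_{ik}>0}c_k .$$
Sum over $i$. In-degrees are at most $s$ and $\sum_kc_k=2$, so $K\le2+2s$. This completes part 2.

### 7.3. Trees with Many Leaves

**Lemma 7.** *Let $b$ be a label and $V\subseteq[K]\setminus\{b\}$. If $\varphi_{ib}(k)<3/4$ for all distinct $i,k\in V$, then $|V|\le80\operatorname{leaf}(G)$.*

*Proof.* Put $\lambda=\operatorname{leaf}(G)$. Observe the chain only at its successive distinct visits to $V\cup\{b\}$, and let $H$ be the resulting transition graph. All trees below span $H$ and are directed toward $b$. The leaves of such a tree are exposed to $b$ in the original chain, so there are at most $\lambda$ of them.

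**Step 1: two trees.** We use the rubber-band argument of Linial et al. (1988) and Cheriyan & Reif (1994). Split $b$ into absorbing states $b_0,b_1$, and replace each arc into $b$ by arcs into both. Give the arcs positive weights. Let $f(x)$ be the probability that the weighted walk from $x$ ends at $b_1$.

By hypothesis, each vertex of $V$ can reach $b$ while avoiding any one other vertex of $V$. So for distinct $x,x'\in V$, no single vertex separates $\{x,x'\}$ from $\{b_0,b_1\}$. Menger's theorem gives two vertex-disjoint paths between these pairs. As the weights on those paths grow, $|f(x)-f(x')|\to1$. Each $f(x)-f(x')$ is thus a nonzero rational function of the weights, and generic weights make $f$ injective on $V$.

If $x$ has no arc to $b$, then $f(x)$ is an average over its out-neighbors. So $x$ has out-neighbors $\mathrm{lo}(x)$ and $\mathrm{hi}(x)$ with
$$f(\mathrm{lo}(x))<f(x)<f(\mathrm{hi}(x)).$$
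If $x$ has an arc to $b$, set $\mathrm{lo}(x)=\mathrm{hi}(x)=b$. These are the parent maps of two trees. Proper descendants of $x$ have larger $f$ in the lo-tree and smaller $f$ in the hi-tree.

**Step 2: few irregular vertices.** In a tree with parent map $\pi$, call $x\in V$ *regular* if

- (i) $\pi(x)\ne b$ and $x$ is the only child of $\pi(x)$, and
- (ii) every out-neighbor of $x$ is $\pi(x)$ or a descendant of $x$.

At most $2(\lambda-1)$ vertices have a sibling, so fewer than $2\lambda$ violate (i).

Suppose $x$ satisfies (i) but has an out-neighbor $w(x)$ violating (ii). Then $w(x)$ precedes $x$ in the left-to-right or the right-to-left preorder of the tree. Fix one of these orders, and let $X$ be the set of such $x$ for that order.

The map $\pi$ is injective on $X$. By (F2), there is $X'\subseteq X$ with $|X'|\ge|X|/3$ and $w(x)\ne\pi(x')$ for all $x,x'\in X'$. Reattach each $x\in X'$ to $w(x)$. Parents still precede children, so the result is a tree. Each $\pi(x)$ with $x\in X'$ is now a leaf, so $|X|\le3\lambda$.

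Counting both orders, at most $8\lambda$ vertices are irregular.

**Step 3: two-way paths.** Call a vertex of $V$ *good* if it is regular in both trees, and *bad* otherwise. At most $16\lambda$ vertices are bad.

Let $x$ be good. It has no arc to $b$. An out-neighbor with smaller $f$ is not a lo-descendant of $x$, so it equals $\mathrm{lo}(x)$. Likewise, one with larger $f$ equals $\mathrm{hi}(x)$. Thus $x$ has exactly these two out-neighbors.

Suppose $w=\mathrm{hi}(x)$ is also good, and put $x'=\mathrm{lo}(w)$. By (ii), $x'$ is a hi-descendant of $w$. The only hi-child of $w$ is $x$, so $f(x')\le f(x)$. Again by (ii), $w$ is a lo-descendant of $x$, so $f(x')\ge f(x)$. Hence $\mathrm{lo}(w)=x$.

**Step 4: the paths are short.** Suppose $x_1,\dots,x_5$ are good and $x_{m+1}=\mathrm{hi}(x_m)$. Add $x_0=\mathrm{lo}(x_1)$ and $x_6=\mathrm{hi}(x_5)$, which both lie in $V$. By Step 3, the observed chain is a birth-and-death chain on $x_1,\dots,x_5$.

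Place $x_0,\dots,x_6$ in increasing order on the real line so that this chain, stopped at the endpoints, is a martingale. The shortest of the six intervals has at least three other intervals on one side. Let $k$ be its endpoint on that side, and $i$ its other endpoint. By optional stopping, the chain from $k$ reaches $i$ before the far end of that side with probability at least $3/4$. Then $\varphi_{ib}(k)\ge3/4$, contrary to hypothesis.

So from every good vertex, iterating $\mathrm{hi}$ reaches a bad vertex within four steps. By (i), each bad vertex is the first one reached from at most four good vertices. Hence $|V|\le5\cdot16\lambda$. ∎

### 7.4. The Case $r\ge3$

Call an ordered pair $(i,j)$ *trapping* if at least two labels $k\notin\{i,j\}$ have $\varphi_{ij}(k)\ge3/4$.

The pairs $(i,j)$ and $(j,i)$ cannot both be trapping. Otherwise two labels would have $\varphi_{ij}\ge3/4$ and two would have $\varphi_{ij}\le1/4$. Adding the same $r-3$ further labels to each pair would contradict (6).

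By averaging, there is a label $b$ such that $(i,b)$ is not trapping for at least $(K-1)/2$ labels $i$. Each such $i$ has at most one label $k\ne i$ with $\varphi_{ib}(k)\ge3/4$. By (F2), a set $V$ of at least $(K-1)/6$ of them satisfies the hypothesis of Lemma 7. Therefore
$$\operatorname{leaf}(G)\ge\frac{K-1}{480}\ge r,$$
and Theorem 2(2) proves part 3. ∎

## 8. Appendix D: Bounds under a Gap

### 8.1. Proof for Theorem 5

Put $\rho=1/(2r)$ and $c=(r/K)\mathbf 1$. A token travels around the directed cycle and stops at each label it meets independently with probability $\rho$. For $j\ne k$, let $g_{jk}$ be the probability that its next stop after $j$ is $k$. These rates are circulant, so they define a chain. Let $L=L^{G,c}$.

Summing geometric series gives
$$\kappa_{ij}=\frac1{2-\rho}\ge\frac12,\qquad \varphi_{ij}(k)\in\Big\{\frac{1-\rho}{2-\rho},\frac1{2-\rho}\Big\}\quad(k\ne i,j). \tag{7}$$

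**Truncation.** A piece with $A,B$ nonempty has the form
$$\text{constant}+\sum_{k\in B}\beta_k\big(z_k-\langle\nu,z\rangle\big),$$
where $\nu$ is a probability vector on $A$. The weight $\beta_k=-(G\varphi_{A,B})_k$ is the probability that the token leaving $k$ makes its next stop in $A\cup B$ at a label of $A$.

If $y\in A$ is the $d$-th element of $A\cup B$ after $k$, its contribution to $\beta_k$ is
$$\frac{\rho(1-\rho)^{d-1}}{1-(1-\rho)^{|A\cup B|}}.$$
Delete the term of $k$ if $d>s$ for every $y\in A$. At most $s|Y|$ terms remain, and the deleted weights sum to at most $t(1-\rho)^s$.

Let $L'_Y$ be the maximum of the truncated pieces and the constant pieces. It is a nonnegative piecewise-linear ranking loss, so its risks attain their minima. Put
$$\epsilon=2(r+t)\,t\,e^{-s/(2r)}<\eta/8 .$$

**Error of truncation.** On $U$, (5) and (7) give $|z_i-z_j|\le2r$. Hence $L'_Y\le L_Y+\epsilon$ on $U$.

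The piece with $A=\{y\}$ and $B=\{k\}$ is not changed by truncation. Its value is at least $\min(r,|Y|)-r-t+\kappa_{yk}(z_k-z_y)$. So if $L'_Y(z)\le\min(r,|Y|)$, then $z_k-z_y\le2(r+t)$ for all $y\in Y$ and $k\notin Y$. In that case $L'_Y(z)\ge L_Y(z)-\epsilon$.

Otherwise $L'_Y(z)$ exceeds every value of $\ell(\cdot,Y)$. In both cases,
$$L'_Y(z)\ge\ell(q(z),Y)-\epsilon .$$

**Sorting.** Let $z$ minimize the $L'$-risk, let $T$ be the optimal set, and take $u,q$ from (3). The two bounds above give $\langle p,\mathbf 1_T-q\rangle\le2\epsilon<\eta/4$. Since the gap is at least $\eta$, the mass $\mu=r-q(T)$ is less than $1/4$.

Let $i\in T$ and $j\notin T$. By (7), the entries of $\varphi_{ij}$ average at most $1/(2-\rho)$. Hence
$$\langle\varphi_{ij},q-c\rangle\ge1+\frac{(r-1)(1-\rho)}{2-\rho}-\mu-\frac r{2-\rho}=\frac{1-r\rho}{2-\rho}-\mu>0 .$$
So $u_i>u_j$ by (5). Since $q_i>0$ and $q_j<1$, condition (3) gives $z_i>z_j$. ∎

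### 8.2. Proof for Proposition 6

Let $p$ equal $1/(s+1)$ on an $r$-set $T$ and be constant elsewhere. Its gap is
$$\frac{K-s-1}{(s+1)(K-r)}\ge\frac1{2s+2}.$$
If its risk has no minimizer, consistency fails by definition. Otherwise, averaging over relabelings that preserve $T$ gives a minimizer $z=v\mathbf 1+d\,\mathbf 1_T$. Put $\theta=v+dr/(s+1)$.

By (F1), $L_y$ has a subgradient at $\theta\mathbf 1$ with some entry $-\alpha$ at $y$ and at most $s$ other nonzero entries, of sum $\sigma$. By symmetry, we may use the same $\alpha,\sigma$ for every $y$. By averaging over relabelings, we may place $\sigma/s$ on any $s$ labels other than $y$. Choose these labels to include $T\setminus\{y\}$.

Averaging the subgradient inequalities over $y\sim p$ gives
$$\sum_yp_yL_y(z)\ \ge\ L_1(\theta\mathbf 1)+(\sigma-\alpha)(v-\theta)+d\Big[\frac{r\sigma}s-\frac r{s+1}\Big(\frac\sigma s+\alpha\Big)\Big].$$
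The bracket equals $r(\sigma-\alpha)/(s+1)$, so the last two terms cancel. Thus $\theta\mathbf 1$ is a minimizer. By symmetry it is a minimizer for every choice of $T$, and no decoder can map it to all of these sets. ∎
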